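\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{Re}}
\begin{document}
\title{\bf Graph Structure Learning from Unlabeled Data\\ at Any Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Events such as disease outbreaks raise the counts on a connected subset of an unknown graph. Somanchi and Neill (2017) proved that their mean normalized score identifies this graph from unlabeled examples, provided that every example has a strong and homogeneous signal. We first find the sharp strength condition for their score. For Poisson, Gaussian, and exponential counts, we then construct a score with the same identifying property for arbitrarily weak and arbitrarily heterogeneous signals. Its sample complexity is optimal at every signal strength, up to logarithmic factors in the exponent. For graphs on $N$ nodes and Gaussian signals of at least $\sqrt{2r\log N}$ standard deviations, polynomially many examples suffice when $r>1$. When $r<1$, the number needed is $\exp(N^{\gamma(r)+o(1)})$ for an explicit $\gamma(r)>0$.
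\end{abstract}

\section{Introduction}

An outbreak typically affects a set of locations that is connected in some contact or travel network. Detection methods can exploit this network when it is known. Often, however, the only evidence about it is a collection of past outbreaks, recorded as noisy counts with no indication of which locations were affected.

\citet{SN} proposed to judge a candidate graph $G_m$ by the ratio of the best connected subgraph score to the best unconstrained subset score. Their main theorem states that this ratio has expectation 1 exactly when $G_m$ contains the true graph $G_T$, if the signal in \emph{every} example is sufficiently strong and homogeneous. Under these hypotheses each example reveals its affected subset without error. Poisson, Gaussian, and exponential counts violate the hypotheses with positive probability, since an unaffected node can always look more anomalous than an affected one. The theorem also gives no sample size.

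We improve this result in three steps. Theorem~\ref{t:old} keeps the original score and replaces the strength hypothesis by a sharp one. Theorem~\ref{t:new} changes the score, and obtains a finite-sample version of the same conclusion for any positive signal strength, with no homogeneity assumption. Theorem~\ref{t:opt} determines how many examples any method needs. For Gaussian signals of size $\sqrt{2r\log N}$, it yields the exponent
\begin{equation}\label{e:gamma}
\gamma(r)=\begin{cases}(1-2r)/3, & 0<r\le 1/5,\\[2pt] \bigl(1-\sqrt{r(2-r)}\bigr)/2, & 1/5\le r<1.\end{cases}
\end{equation}

\subsection{Graph-Based Event Detection}\label{s:scan}

Let $V=\{1,\dots,N\}$, where node $i$ has observed count $x_i$ and known expected count $\mu_i>0$. In the \emph{separable exponential family} \citep{Neill}, the natural parameter at mean $q\mu_i$ is $z_i\theta_0(q)$ plus a term free of $q$, with $z_i>0$ and $\theta_0$ strictly increasing. Put $b_i=\mu_iz_i$ and $g_i=x_i/\mu_i-1$, and for $s\ge0$ put
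\[
\varphi(s)=\int_1^{1+s}(\theta_0(y)-\theta_0(1))\,dy,\qquad \tau_s(g)=\varphi(s)+(g-s)\varphi'(s).
\]
Thus $\varphi$ is increasing and strictly convex, and $\tau_s$ is its tangent at $s$. Writing $q=1+s$, the expectation-based scan statistic is
\[
F(S)=\max_{s\ge0}\sum_{i\in S}b_i\tau_s(g_i)=b(S)\,\varphi(\max\{\bar g_S,0\}),
\]
where $b(S)=\sum_{i\in S}b_i$ and $\bar g_S$ is the $b$-weighted mean of the $g_i$ over $S$. For $s>0$, the zero of $\tau_s$ is $f(s)=s-\varphi(s)/\varphi'(s)\in(0,s)$, which increases with $s$.

For a training example $D_j$, let $F_j$ be the maximum of $F(S)$ over all subsets, and let $F_{mj}$ be its maximum over subsets connected in $G_m$. The \emph{mean normalized score} is the average of $F_{mj}/F_j$.

\section{Problem Formulation}

We observe i.i.d.\ examples $D_1,\dots,D_J$, each with a hidden affected subset $S_j^T$. \citet{SN} assume:\\[1ex]
\emph{(A1)} $S_j^T$ is connected in $G_T$, and every connected subset occurs with positive probability.\\
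\emph{(A2)} $F$ is a scan statistic of the form in \S\ref{s:scan}.\\[1ex]
For finite-sample results we use the following model.\\[1ex]
\emph{(A3)} $G_T$ has maximum degree at most $d$, where $1\le d\le N-1$. The set $S_j^T$ is empty or connected in $G_T$, and it equals any given edge of $G_T$ with probability at least $p$.\\
\emph{(A4)} Each example has hidden relative risks $q_i$. Given these and $S_j^T$, the counts are independent with means $q_i\mu_i$, and are Poisson, Gaussian with known variance $\sigma_i^2$, or exponential. Unaffected nodes have $q_i=1$. Affected nodes have $\lambda_i(q_i)\ge\lambda>0$, where the \emph{standardized signal} $\lambda_i(q)$ is, respectively,
\[
(q-1)\min\{\mu_i,\sqrt{\mu_i}\},\qquad (q-1)\mu_i/\sigma_i,\qquad \tfrac14\log q .
\]

Note that (A1) implies (A3) with $d=N-1$ and some $p>0$. The joint law of the affected subset and the risks is otherwise arbitrary. In particular, the risks may vary without bound across nodes and examples. We say that the signal is \emph{known} if $\lambda_i(q_i)=\lambda$ at every affected node.

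The learner is given the bounds $d,p,\lambda$. We take $N\ge5$ and, decreasing $p$ if necessary, $p\le N^{-2}$. We write $L=\log(1/p)>3$ and $\lambda'=\min\{\lambda,1\}$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\lambda'$. We have two goals:\\[1ex]
1) Compute from the examples a score $\tilde F$ which is \emph{exact}, meaning that simultaneously for all graphs $G_m$:

a) if $G_T\setminus G_m=\emptyset$, then $\tilde F(G_m)=1$;

b) if $G_T\setminus G_m\neq\emptyset$, then $\tilde F(G_m)\le 1-\frac p2|G_T\setminus G_m|<1$.\\[1ex]
2) Determine $J^*$, the least $J$ for which some estimator returns $G_T$ with probability at least $3/4$ in every model satisfying (A3)--(A4).

\section{Theoretical Development}

\subsection{The Mean Normalized Score}

For example $D_j$, let $a_j>0$ and $A_j$ be the smallest and largest $g_i$ on $S_j^T$. Let $u_j$ be the maximum of 0 and the $g_i$ outside $S_j^T$, and let $\eta_j=b(S_j^T)/b(V)$. In this notation, the hypotheses of \citet[Theorem 1]{SN} are $a_j>f(A_j)$ (homogeneity) and $f(\eta_ja_j)>u_j$ (strength). Their $\eta_j$ is weighted by $\mu_i$. It agrees with ours when the $z_i$ are equal, as for Poisson counts, which is the case covered by the maximum likelihood formula in their proof.

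\begin{theorem}\label{t:old}
Assume (A1)--(A2). Suppose that every example satisfies $a_j>f(A_j)$ and, unless $S_j^T=V$,
\begin{equation}\label{e:sharp}
a_j>u_j,\qquad \eta_j\varphi(a_j)>\varphi\bigl(\eta_ja_j+(1-\eta_j)u_j\bigr).
\end{equation}
Then $S_j^T$ is the unique maximizer of $F$, and $E[F_{mj}/F_j]=1$ if and only if $G_T\setminus G_m=\emptyset$. Condition \eqref{e:sharp} follows from $f(\eta_ja_j)>u_j$, and no weaker condition on $(a_j,u_j,\eta_j)$ guarantees that $S_j^T$ is the unique maximizer.
\end{theorem}

\begin{proof}
We drop the index $j$. A maximizer $S$ has $s=\bar g_S\in(0,A]$. Each affected node has $g_i>f(A)\ge f(s)$, so $\tau_s(g_i)>0$ and the node belongs to $S$. (This step is Lemma 1 of \citealp{SN}.)

Normalize $b(V)=1$ and let $g=\bar g_{S^T}\ge a$. If $S\setminus S^T$ has weight $y$, then
\[
F(S)\le H(y):=(\eta+y)\,\varphi\Bigl(\frac{\eta g+yu}{\eta+y}\Bigr).
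\]
Here $H$ is convex, being a perspective of $\varphi$, and $H(0)=F(S^T)$. The difference $H(0)-H(1-\eta)=\eta\varphi(g)-\varphi(\eta g+(1-\eta)u)$ is nondecreasing in $g\ge u$, so it is positive by \eqref{e:sharp}. Hence $H(y)<H(0)$ on $(0,1-\eta]$, and $S=S^T$. It follows that $F_{mj}=F_j$ exactly when $S_j^T$ is connected in $G_m$. By (A1), this holds almost surely if and only if $G_m$ contains $G_T$.

Next suppose $f(\eta a)>u$ and $\eta<1$. Then $a>u$, and $s=\eta a+(1-\eta)u$ has $f(s)>u$. Therefore $\varphi(s)=\eta\tau_s(a)+(1-\eta)\tau_s(u)<\eta\varphi(a)$. Finally, if \eqref{e:sharp} fails, the example with $g_i=a$ on $S^T$ and $g_i=u$ elsewhere has $F(V)\ge F(S^T)$.
\end{proof}

For Gaussian counts, \eqref{e:sharp} reads $a_j>(1+\eta_j^{-1/2})u_j$, in place of the earlier $a_j>2u_j/\eta_j$. The square root is a real limitation of the score. Let $G_m=G_T$ be a path with identical Gaussian nodes, and let one edge be affected with signal $\lambda$. With probability tending to 1, the set of nodes with positive residuals scores at least $(1-o(1))N/(2\pi)$, while each of the fewer than $N^2$ connected sets scores $O(\lambda^2+\log N)$. So $F_{mj}/F_j\to0$ whenever $\lambda=o(\sqrt N)$.

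\subsection{A Score for Weak and Heterogeneous Signals}\label{s:score}

We now avoid estimating the affected subset of any single example. For a pair $i,k$ and a set $W\subseteq V\setminus\{i,k\}$ with $|W|\le d$, let
\[
p_{ik}(W)=\Pr\bigl(i,k\in S_j^T,\ S_j^T\cap W=\emptyset\bigr).
\]
If $e_{ik}\in G_T$, then $p_{ik}(W)\ge p$ for all $W$. Otherwise $p_{ik}(W)=0$ when $W$ is the neighborhood of $i$. It therefore suffices to estimate these probabilities.

Means of statistics below are conditional on the risks. For a function $h$ of the counts, $\|h\|$ is the supremum of $(E|h|^2)^{1/2}$ over all risks allowed by (A4).

\begin{lemma}\label{l:node}
For $0<\eps\le1/100$ and each node $i$, there is a real function $h_i(x_i)$ such that $Eh_i=1$ if $i$ is unaffected, $|Eh_i|\le\eps$ if $i$ is affected, and $\log\|h_i\|\le C\log^2(1/\eps)$. For a known signal we may take $\|h_i\|\le C$. For Gaussian counts we may take $\log\|h_i\|\le\log^2(1/\eps)/(2\lambda^2)$.
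\end{lemma}

Fix $\kappa=(1-e^{-\lambda'})^2/(4e)$ and $\eps=\kappa^2p/8\le p/20$. Take the $h_i$ of Lemma~\ref{l:node}, and let $K=\max_i\|h_i\|\ge1$. The product $\prod_{i\in W}h_i$ estimates the indicator of $S_j^T\cap W=\emptyset$, but its norm can be exponential in $d$. We instead extrapolate from products with small norm.

A \emph{probe family} with parameters $\zeta_0\in(0,1)$, $\omega\in(0,\frac12]$, $v\ge0$ assigns to each node a statistic $Z_i(\zeta)$. This is a finite linear combination of functions of $x_i$ of finite norm, with coefficients analytic in the disc $|\zeta|<1$, such that:
\begin{enumerate}
\item[(i)] if $i$ is unaffected, then $EZ_i(\zeta)=1$ on the disc;
\item[(ii)] if $i$ is affected, then $|EZ_i(\zeta)|\le1$ on the disc and $|EZ_i(\zeta_0)|\le\eps$;
\item[(iii)] $\|Z_i(\zeta)\|\le e^v$ for $|\zeta|=\omega$.
\end{enumerate}
Let $B$ be the least integer with $\zeta_0^B\le\eps(1-\zeta_0)$. With $[\zeta^l]$ denoting a Taylor coefficient at 0, define
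\begin{equation}\label{e:Y}
Y_{ik}(W)=(1-h_i)(1-h_k)R_W,\qquad R_W=\Real\sum_{l=0}^{B-1}\zeta_0^l\,[\zeta^l]\prod_{i'\in W}Z_{i'}(\zeta).
\end{equation}
Given $\delta\in(0,1)$, split the examples into $\lceil8\log(N^{d+2}/\delta)\rceil$ equal blocks, discarding any remainder. Let $\hat p_{ik}(W)$ be the median of the block means of $Y_{ik}(W)$, and let $\hat p_{ik}=\min_W\hat p_{ik}(W)$. Our score is
\begin{equation}\label{e:score}
\tilde F(G_m)=1-\sum_{e_{ik}\notin G_m}\hat p_{ik}\,\mathbf 1\{\hat p_{ik}>p/2\}.
\end{equation}

\begin{lemma}\label{l:probe}
Assume (A3)--(A4). There is an absolute constant $C_0$ such that, for any probe family, $\tilde F$ is exact with probability at least $1-\delta$ whenever
\[
J\ge\exp\bigl\{C_0\bigl(L+\log K+dv+B\log(1/\omega)\bigr)\bigr\}\log(2/\delta).
\]
\end{lemma}

\noindent Both lemmas are proved in the Appendix.

\begin{theorem}\label{t:new}
Assume (A3)--(A4), with any $\lambda>0$. There is an explicit probe family for which $\tilde F$ is exact with probability at least $1-\delta$ whenever
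\[
J\ge\exp\bigl\{C\bigl(d^{1/3}L^{2/3}+L^3\bigr)\bigr\}\log(2/\delta).
\]
For a known signal, $L^3$ may be replaced by $L$.
\end{theorem}

\begin{proof}
Let $h_i'$ come from Lemma~\ref{l:node} with accuracy $1/100$, so that $\|h_i'\|\le C$. Let $n$ be the least positive integer with $3^n\ge\max_i\|h_i-h_i'\|$. Both $n$ and $\log K$ are $O(L^2)$, and both are $O(1)$ for a known signal. Put $t=\max\{9(n+1),(d/L)^{1/3}\}$ and define
\begin{gather*}
\frac1w=\frac23+t\,\frac{1-\zeta}{1+\zeta},\qquad \psi=w^2\Bigl(\frac{n+1}{n+1/w}\Bigr)^{n},\\
Z_i(\zeta)=1-w+wh_i'+\psi\,(h_i-h_i').
\end{gather*}
On the disc $\Real(1/w)>2/3$, so the coefficients are analytic. Property (i) is immediate.

For an affected node, $y=1-Eh_i'$ lies in $[0.99,1.01]$. Since $\Real w\ge\frac23|w|^2$,
\[
|1-wy|^2\le1-y(\tfrac43-y)|w|^2\le1-0.3|w|^2 .
\]
Also $|\psi|\le(1+1/n)^n|w|^2\le3|w|^2$ and $|E(h_i-h_i')|\le0.02$. Hence $|EZ_i|\le1-0.15|w|^2+0.06|w|^2\le1$. At $\zeta_0=(3t-1)/(3t+1)$ we have $w=\psi=1$ and $Z_i=h_i$. This proves (ii).

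Take $\omega=1/2$. On $|\zeta|=1/2$ we have $\Real(1/w)\ge t/3\ge3(n+1)$, so $|w|\le3/t$ and $|\psi|\le3^{-n}|w|^2$. The standard deviation of $Z_i$ is then at most $|w|\,\|h_i'\|+|w|^2=O(1/t)$. Since $|EZ_i|\le1$, property (iii) holds with $v=O(t^{-2})$.

Finally, $1-\zeta_0=2/(3t+1)$ and $\log t=O(L)$, so $B=O(tL)$. Since $d/t^2\le tL$, the exponent in Lemma~\ref{l:probe} is $O(tL+\log K)=O(d^{1/3}L^{2/3}+nL+\log K)$.
\end{proof}

The bounds $p$ and $\lambda$ need not be known for consistency. If they and $\delta$ are sent to 0 slowly enough as $J\to\infty$, then, with probability tending to 1, $\tilde F(G_m)=1$ holds exactly for the graphs containing $G_T$.

\subsection{Optimal Sample Complexity}

Suppose now that all nodes have the same null distribution $P$, and let $Q$ be the distribution with standardized signal exactly $\lambda$. Write $\bar P(x)=P([x,\infty))$ and $\bar Q(x)=Q([x,\infty))$. The difficulty of the problem is governed by
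\[
\Lambda=\inf_x\ \max\Bigl\{\frac1{\bar Q(x)},\ \Bigl(\frac{d\,\bar P(x)}{\bar Q(x)^2}\Bigr)^{1/3}\Bigr\}\in[1,d^{1/3}].
\]
All three families have monotone likelihood ratio. Consequently they are stochastically increasing in $q$, the ratio $\bar Q/\bar P$ is nondecreasing, and $dQ/dP\le\bar Q/\bar P$.

\begin{lemma}\label{l:lower}
We always have $J^*\ge1/(2p)$. Moreover, let $\ell=\lfloor L/3\rfloor$, and suppose that an integer $t\ge1$, a set $H$, and a number $\chi\ge1$ satisfy
\[
Q(H)\le\frac1{50t},\qquad\int_{H^c}\frac{dQ}{dP}\,dQ\le\chi,\qquad \ell t^3\chi\le\frac{d-1}{500}.
\]
Then $J^*\ge2^{\ell t-1}$. Both bounds hold even if the signal is known and (A1) is also imposed.
\end{lemma}

\noindent The proof is in the Appendix.

\begin{theorem}\label{t:opt}
a) There is an absolute constant $c>0$ such that, at every signal strength,
\[
c\,\Lambda\le\log J^*\le C\Lambda L^3 .
\]
b) If $\chi=\int(dQ/dP)\,dQ$ is finite, then for some $c_\chi>0$ depending only on $\chi$,
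\[
c_\chi\bigl(d^{1/3}L^{2/3}+L\bigr)\le\log J^*\le C\bigl(d^{1/3}L^{2/3}+L^3\bigr).
\]
The upper bounds are attained by the score \eqref{e:score}. The lower bounds hold even for a known signal under (A1).
\end{theorem}

\begin{proof}
An exact score determines $G_T$, as the smallest graph with score 1. We also note that $\log J^*\ge L/2$ by Lemma~\ref{l:lower}.

\emph{Upper bound in a).} The total variation distance between $P$ and $Q$ equals $\bar Q(x_0)-\bar P(x_0)$ for some $x_0$, and it is at least $\kappa$ by \eqref{e:tv} in the Appendix. Choose $x$ at which the maximum defining $\Lambda$ is at most $2\Lambda$. If $x<x_0$, replace it by $x_0$. This multiplies the maximum by at most $1/\kappa$, because $\bar Q(x_0)\ge\kappa$. With $t=2\Lambda/\kappa$, and using the monotonicity of $\bar Q/\bar P$, we now have
\begin{equation}\label{e:x}
\bar Q(x)\ge1/t,\qquad d\bar P(x)\le t^3\bar Q(x)^2,\qquad\bar Q(x)-\bar P(x)\ge\kappa\bar Q(x).
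\end{equation}

For $w\in(0,1]$, let $h_i^\circ=1-w(\mathbf 1\{x_i\ge x\}-\bar P(x))$. It has null mean 1. It is nonnegative and nonincreasing in $x_i$, so its second moment is largest under the null, and $1\le\|h_i^\circ\|^2\le1+w^2\bar P(x)$. At an affected node, $0\le Eh_i^\circ\le1-w(\bar Q(x)-\bar P(x))$. Given any $\zeta_0$ with
\begin{equation}\label{e:z0}
1-w\bigl(\bar Q(x)-\bar P(x)\bigr)+2\eps\le\zeta_0<1,
\end{equation}
we set
\[
z=\frac{\zeta_0-\zeta}{\zeta_0(1-\zeta_0\zeta)},\qquad Z_i(\zeta)=z\,h_i^\circ+(1-z)h_i .
\]
Property (i) is clear. On the disc, $|z|\le1/\zeta_0$ and $|1-z|\le2/\zeta_0$, while $z=0$ at $\zeta_0$. So \eqref{e:z0} gives (ii). Take $\omega=\eps/(dK)$. For $|\zeta|=\omega$, since $\zeta_0\ge2\eps$,
\[
|1-z|=\frac{\omega(1-\zeta_0^2)}{\zeta_0|1-\zeta_0\zeta|}\le\frac{2\omega}{\zeta_0}\le\frac1{dK}.
\]
Thus $\|Z_i\|\le\|h_i^\circ\|(1+2/d)$, and (iii) holds with $dv=dw^2\bar P(x)/2+2$. The exponent in Lemma~\ref{l:probe} is therefore
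\begin{equation}\label{e:cost}
O\bigl(dw^2\bar P(x)+B(L+\log K)\bigr).
\end{equation}
This holds for any $x,w,\zeta_0$ satisfying \eqref{e:z0}.

Now take $w=1/(t\bar Q(x))$ and $\zeta_0=1-\kappa/(2t)$. Since $\Lambda\le1/p$, we have $2\eps\le\kappa/(2t)$, so \eqref{e:x} implies \eqref{e:z0}. Moreover $dw^2\bar P(x)\le t$, $B=O(\Lambda L)$, and $\log K=O(L^2)$. Hence \eqref{e:cost} is $O(\Lambda L^3)$.

\emph{Lower bound in a).} If $\Lambda<50L$, the bound $\log J^*\ge L/2$ suffices. Otherwise put $t=\lfloor\Lambda/(50L)\rfloor\ge1$ and $H=\{x:\bar Q(x)\le1/(50t)\}$. Since $Q(\bar Q\le s)\le s$ for all $s\ge 0$, we have $Q(H)\le1/(50t)$. For $x\notin H$ we have $1/\bar Q(x)<\Lambda$, so the definition of $\Lambda$ forces $d\bar P(x)\ge\Lambda^3\bar Q(x)^2$. Therefore
\[
\int_{H^c}\frac{dQ}{dP}\,dQ\le\int_{H^c}\frac{\bar Q}{\bar P}\,dQ\le\frac d{\Lambda^3}\int\min\Bigl\{\frac1{\bar Q},50t\Bigr\}dQ\le\frac{d(1+\log 50t)}{\Lambda^3}\le\frac{dL}{\Lambda^3}.
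\]
The last step uses $50t\le N$. With $\chi=dL/\Lambda^3\ge1$, we get $\ell t^3\chi\le d/50^3\le(d-1)/500$. Lemma~\ref{l:lower} applies, and $\ell t\ge\Lambda/600$. Together with $\log J^*\ge L/2$, this proves the claim.

\emph{Part b).} The upper bound is Theorem~\ref{t:new}. For the lower bound, take $H=\emptyset$ and $t=\lfloor((d-1)/(500\ell\chi))^{1/3}\rfloor$. Whether or not $t=0$, the two bounds of Lemma~\ref{l:lower} show that $\log J^*$ is at least an absolute constant times $\ell(t+1)$.
\end{proof}

\begin{corollary}\label{c:phase}
Consider arbitrary graphs ($d=N-1$), with $p=N^{-a}$ for a fixed $a\ge2$, as $N\to\infty$. Implied constants may depend on all fixed parameters.

a) For Poisson or Gaussian counts with $P$ and $\lambda$ fixed,
\[J^*=\exp\bigl(\Theta(N^{1/3}\log^{2/3}N)\bigr).\]

b) For Gaussian counts with $\lambda=\sqrt{2r\log N}$, we have $J^*=\exp(N^{\gamma(r)+o(1)})$ if $0<r<1$, with $\gamma$ as in \eqref{e:gamma}. If $r>1$, then $J^*=N^{\Theta(1)}$.

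c) For exponential counts with a fixed minimum relative risk $q>1$,
\[J^*=\exp\bigl(N^{\min\{1/3,\,1/(1+q)\}+o(1)}\bigr).\]
\end{corollary}

\begin{proof}
Part a) follows from Theorem~\ref{t:opt}b), since $\chi$ is finite for these families.

For b), standardize the counts and write $x=\lambda+y\sqrt{2\log N}$. Values $y<0$ improve on $y=0$ by at most a factor of 2, and values $y>1$ give $1/\bar Q>N$. Uniformly on $0\le y\le1$, we have $\bar Q=N^{-y^2+o(1)}$ and $\bar P=N^{-(\sqrt r+y)^2+o(1)}$. Thus, for $r<1$,
\[
\frac{\log\Lambda}{\log N}\to\min_{0\le y\le1}\max\Bigl\{y^2,\ \frac{1-2r+(y-\sqrt r)^2}{3}\Bigr\}.
\]
If $r\le1/5$, the minimum is at $y=\sqrt r$. Otherwise it is at the crossing point $y=(\sqrt{2-r}-\sqrt r)/2$. In both cases its value is $\gamma(r)$, and Theorem~\ref{t:opt}a) applies.

For $r>1$, use \eqref{e:cost} with $x=\sqrt{2\log N}$ and $w=1$. Then $\bar P(x)\le1/N$ and $1-\bar Q(x)\le N^{-(\sqrt r-1)^2}$. For large $N$, \eqref{e:z0} holds with $\zeta_0=N^{-\min\{1,(\sqrt r-1)^2\}/2}$, which gives $B=O(1)$. The Gaussian case of Lemma~\ref{l:node} gives $\log K=O(\log N)$. So $J^*\le N^{O(1)}$, while $J^*\ge1/(2p)$.

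For c), $\bar P=\bar Q^{\,q}$, so $\Lambda=\inf_{y\ge1}\max\{y,(dy^{2-q})^{1/3}\}=d^{\min\{1/3,1/(1+q)\}}$.
\end{proof}

\section{Learning Graph Structure}

The score \eqref{e:score} can be used in the greedy framework of \citet{SN}, which starts from the complete graph and repeatedly deletes the edge whose removal lowers the score least.

\subsection{Computational Complexity Analysis}

Once the node statistics and the Taylor series of their coefficients are tabulated, \eqref{e:Y} takes $O(dB^2)$ arithmetic operations per example. In our constructions $B$ is polynomial in $d$ and $L$. There are at most $N^{d+2}$ triples $(i,k,W)$. When $d=N-1$, the single set $W=V\setminus\{i,k\}$ suffices for each pair, since it separates $i$ from $k$ whenever they are not adjacent.

The work per example is thus polynomial both for constant $d$ and for unrestricted graphs. For instance, if $1/p$ is polynomial in $N$, bounded-degree graphs can be learned from a known signal of any fixed strength with polynomially many examples and operations.

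\subsection{Consistency of Greedy Search}

\citet[Theorem 2]{SN} show that, for strong and homogeneous signals and enough examples, $G_T$ appears somewhere in the greedy sequence. Our score gives a stronger conclusion.

\begin{corollary}
Under the conditions of Theorem~\ref{t:new}, with probability at least $1-\delta$, greedy search with $\tilde F$ visits $G_T$, and $G_T$ is the last graph visited that has score 1.
\end{corollary}

\begin{proof}
The score is additive over missing edges. When it is exact, deleting an edge outside $G_T$ costs nothing, and deleting an edge of $G_T$ costs at least $p/2$. All edges outside $G_T$ are therefore deleted first.
\end{proof}

\section{Related Work}

Strength and homogeneity conditions like those of \citet{SN} were later used by \citet{MSN} to recover the affected subset with nonparametric scans. We know of no earlier guarantee for the present graph learning problem when the affected subsets cannot be recovered. \citet{AAR} infer a network from connected subsets that are observed exactly. \citet{NS}, \citet{AHK}, and \citet{HC} learn graphs from cascades, in the latter two cases with missing or noisy infection times. They rely on a specific model of spread and observe which nodes were infected.

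Technically, the closest work concerns population recovery. \citet{DOS} and \citet{PSW} showed that estimating the probability of an $n$-bit string to accuracy $\eps$, under bit flips at a fixed rate, takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\eps)))$ samples when $n$ is large relative to $\log(1/\eps)$. Theorem~\ref{t:opt}b) is an analogue of their result. We borrow their plan, whose complex-analytic side goes back to \citet{MS}: analytic continuation for upper bounds, and polynomials with a high-order zero at 1 \citep{BEK} for lower bounds.

Their noise channel is binary and known, whereas ours has an unknown risk at every affected node. Even for a known Gaussian signal, thresholding at $\lambda/2$ and applying their bounds gives the exponent $(1-r/4)/3$. This exceeds $\gamma(r)$ and stays positive until $r=4$. To our knowledge, the two probe families, the characterization by $\Lambda$, and the exponent \eqref{e:gamma} are new.

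Several smaller ideas also come from elsewhere. The calibration $\sqrt{2r\log N}$ and the truncated second moment are standard in sparse detection \citep{Ing,DJ}. The use of Chebyshev polynomials in Lemma~\ref{l:node} follows work on support size estimation \citep{WY}. The interpolation nodes in Lemma~\ref{l:lower} are those of \citet{Sp}, and the median of means is a standard device.

\section{Conclusions and Future Work}

A strong and homogeneous signal is not needed to learn a graph from unlabeled events. Signal strength instead determines the number of examples required, through $\Lambda$, and heterogeneity changes the logarithm of this number by at most a factor $O(L^3)$. For Gaussian counts on arbitrary graphs, the threshold for polynomial sample complexity is $\sqrt{2\log N}$.

We have not closed the factor $L^3$ in Theorem~\ref{t:opt}a). At $r=1$ our upper bound is only quasipolynomial. Our results are also worst-case over the law of the affected subset, so realistic models of spread may need far fewer examples, and we have not evaluated the new score empirically.

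\appendix
\section{Proofs of Lemmas 1, 2, and 3}

We first construct, for each node and each $s\in[0,1]$, a statistic $\xi_s$ such that
\begin{equation}\label{e:xi}
E\xi_s=e^{-s\lambda_i(q)},\qquad E\xi_s^2\le e\qquad\text{for all }q\ge1 .
\end{equation}
\begin{itemize}
\item Poisson: with $c=\min\{1,\mu_i^{-1/2}\}$, let $\xi_s=(1-cs)^{x_i}e^{cs\mu_i}$. Its second moment is $\exp\{-q\mu_ics(2-cs)+2cs\mu_i\}\le e^{\mu_ic^2s^2}$.
\item Gaussian: let $\xi_s=\exp\{-s(x_i-\mu_i)/\sigma_i-s^2/2\}$. For every $s\ge0$ it has the stated mean and second moment at most $e^{s^2}$.
\item Exponential: let $\xi_s=(x_i/\mu_i)^{-s/4}/\Gamma(1-s/4)$. Its second moment is $q^{-s/2}\Gamma(1-s/2)/\Gamma(1-s/4)^2\le\sqrt\pi$.
\end{itemize}
By the Cauchy--Schwarz inequality, \eqref{e:xi} implies
\begin{equation}\label{e:tv}
(1-e^{-\lambda})^2=\Bigl(\int\xi_1\,d(P-Q)\Bigr)^2\le4e\,\mathrm{TV}(P,Q).
\end{equation}

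\begin{proof}[Proof of Lemma~\ref{l:node}]
Let $n=\lceil\log^2(2/\eps)/(2\lambda')\rceil$ and $y_0=e^{-\lambda'/n}$. With $T_n$ the Chebyshev polynomial, write
\[
\frac{T_n(y/y_0)}{T_n(1/y_0)}=\sum_{k=0}^nc_ky^k,\qquad h_i=\sum_{k=0}^nc_k\,\xi_{k/n}.
\]
By \eqref{e:xi}, $Eh_i$ is the value of this polynomial at $y=e^{-\lambda_i(q)/n}$. For an unaffected node the value is 1. For an affected node $0<y\le y_0$, so $|Eh_i|\le1/T_n(1/y_0)$. Since $1/y_0\ge\cosh\sqrt{2\lambda'/n}$, we have $T_n(1/y_0)\ge\cosh\sqrt{2\lambda'n}\ge1/\eps$. By the three-term recurrence, the absolute values of the coefficients of $T_n$ sum to at most $3^n$. As $y_0^{-n}\le e$, we obtain $\|h_i\|\le e^{3/2}3^n$.

For a known signal, take $h_i=(\xi_1-e^{-\lambda})/(1-e^{-\lambda})$. For Gaussian counts, take $h_i=\xi_s$ with $s=\log(1/\eps)/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:probe}]
Condition on the affected subset $S$ and the risks. By independence, $\Phi(\zeta)=E\prod_{i\in W}Z_i(\zeta)$ equals $\prod_{i\in W}EZ_i(\zeta)$. If $S\cap W=\emptyset$, then $\Phi\equiv1$ and $ER_W=1$. Otherwise $|\Phi(\zeta_0)|\le\eps$. The Taylor coefficients of $\Phi$ have modulus at most 1, because $|\Phi|\le1$ on the disc. So in this case $|ER_W|\le\eps+\zeta_0^B/(1-\zeta_0)\le2\eps$.

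The factor $1-h_i$ has mean 0 if $i\notin S$, and mean within $\eps$ of 1 otherwise. Averaging over $S$ and the risks, the bias of $Y_{ik}(W)$ as an estimate of $p_{ik}(W)$ is at most $(1+\eps)^2(1+2\eps)-1\le5\eps\le p/4$.

By Cauchy's formula on $|\zeta|=\omega$ and Minkowski's inequality, the $l$th Taylor coefficient of the product has norm at most $\omega^{-l}e^{dv}$. Hence
\[
\|Y_{ik}(W)\|\le M:=(1+K)^2B\,\omega^{-B}e^{dv}.
\]
For $C_0$ large enough, each block contains at least $64M^2/p^2$ examples; here we use $N\le1/p$ and $B\le\omega^{-B}$. By Chebyshev's inequality, a block mean deviates from its expectation by $p/4$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta N^{-d-2}$.

Thus, with probability at least $1-\delta$, we have $|\hat p_{ik}(W)-p_{ik}(W)|<p/2$ for all triples. On this event $\hat p_{ik}>p/2$ if and only if $e_{ik}\in G_T$, so $\tilde F$ is exact.
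\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
Suppose two models have different graphs, and their single-example laws are within total variation $\beta$. Success with probability $3/4$ in both requires $J\beta\ge1/2$. In all models below, affected counts have law $Q$.

For the first bound, one model has no edges and affects a uniformly random node. The other has one edge, affects it with probability $p$, and otherwise affects a uniformly random node. Here $\beta\le p$. We prove the second bound in three steps.

\emph{Step 1: two laws with matching moments.} Lagrange interpolation at the $t+1$ points $\{2\}\cup\{1,4,\dots,t^2\}$ gives weights $c_k$ such that $R(0)=\sum_kc_kR(k)$ for all polynomials $R$ of degree at most $t$. For $1\le j\le t$,
\[
|c_{j^2}|=\frac2{|j^2-2|}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac4{|j^2-2|}.
\]
These sum to at most 8. Since $\sum_kc_k=1$, we also have $|c_2|\le9$.

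The polynomial $(1-\sum_kc_kz^k)^\ell$ therefore has constant term 1, degree at most $k_0=2\ell t^2$, a zero of order at least $\ell t$ at $z=1$, and absolute coefficient sum at most $18^\ell$. Normalize its positive and negative parts to probability laws $\nu^+$ and $\nu^-$ on $\{0,\dots,k_0\}$. These agree on all polynomials of degree less than $\ell t$. They satisfy $\nu^-(0)=0$ and $\nu^+(0)\ge2\cdot18^{-\ell}\ge2p$.

\emph{Step 2: two graphs.} Let $n=d-1$, so that $k_0\le n$. The graph $G^-$ joins each of nodes 1 and 2 to the same $n$ \emph{middle} nodes. The graph $G^+$ has the additional edge $e_{12}$. Both have maximum degree at most $d$. In model $\pm$, the affected subset is:
\begin{itemize}
\item with probability $1/2$, the nodes 1 and 2 together with a uniformly random set of $k\sim\nu^\pm$ middle nodes;
\item with probability $2^{-\ell t-1}$, a uniformly random connected subset of $G^\pm$;
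\item otherwise, a uniformly random edge of $G^-$.
\end{itemize}
These sets are connected because $\nu^-(0)=0$. Each edge of $G^-$ has probability at least $1/(8n)\ge N^{-2}\ge p$, and $e_{12}$ has probability at least $p$ in model $+$. So (A1) and (A3) hold.

\emph{Step 3: the distance between the models.} Let $\|\cdot\|_1$ be the total variation norm of a signed measure, so that $\|P-Q\|_1=2\,\mathrm{TV}(P,Q)$. Let $U_j$ be the average, over sets $I$ of $j$ middle nodes, of the product measure with factor $Q-P$ on $I$ and $P$ on the other middle nodes. When a uniformly random $k$-set is affected, the middle counts have law $\sum_j\binom kjU_j$.

Put $\rho=Q(H)$ and split $Q-P=\Delta_1+\Delta_2$, where
\[
\Delta_1=Q|_{H^c}-(1-\rho)P,\qquad\Delta_2=Q|_H-\rho P .
\]
Then $\|\Delta_2\|_1\le2\rho$, and the density $d\Delta_1/dP$ has mean 0 and variance at most $\chi$ under $P$.

Expand $U_j$ accordingly, and fix the $j-i$ nodes that carry $\Delta_2$. The $i$ nodes that carry $\Delta_1$ are then uniform among $\binom{n-j+i}{i}\ge(n/j)^i$ choices. The corresponding products of densities are orthogonal under the null, so their average has $L^2$ norm, and hence $L^1$ norm, at most $(j\chi/n)^{i/2}$. It follows that
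\[
\|U_j\|_1\le\sum_{i=0}^j\binom ji(2\rho)^{j-i}(j\chi/n)^{i/2}=\bigl(2\rho+\sqrt{j\chi/n}\bigr)^j .
\]

Consider the difference between the laws of the middle counts under $\nu^+$ and $\nu^-$. Terms with $j<\ell t$ cancel by Step 1. Using $\binom{k_0}j\le(ek_0/j)^j$, the norm of the difference is at most
\[
\sum_{j=\ell t}^{k_0}\binom{k_0}j\|U_j\|_1\le\sum_{j\ge\ell t}\Bigl(4et\rho+2e\sqrt{\ell t^3\chi/n}\Bigr)^j\le2^{1-\ell t},
\]
because $4e/50+2e/\sqrt{500}<1/2$. The first two cases of Step 2 thus contribute at most $2^{-\ell t-1}$ each to the total variation distance, and the third contributes nothing. Hence $\beta\le2^{-\ell t}$ and $J^*\ge2^{\ell t-1}$.
\end{proof}

\end{document}
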